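# Generic well-posedness for infinite systems of generalized quasi-variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of generalized quasi-variational inclusion problems with an arbitrary index set, measuring all errors uniformly in the index. The variables range over finite-dimensional convex bodies with common inner and outer balls. The data are equicontinuous, and each inclusion is given by a concave scalar function vanishing on the diagonal. We prove that, for every pattern of interaction, a generic system is both Levitin-Polyak and Hadamard well-posed in the supremum metric, the constraint mappings being part of the data. Well-posedness refers here to the distance from the solution set, which need not be compact. For concave games with strategy sets of bounded dimension, the same holds on every undirected network. If each player influences boundedly many others, it also holds on directed networks, and the games with a global Lipschitz error bound are dense. Generic well-posedness fails on a directed tree with one player of infinite influence, and it fails among two-action games on an undirected tree of maximum degree three.

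**MSC:** 49J40; 49K40; 90C31; 91A43

**Keywords:** system of generalized quasi-variational inclusion problems; Levitin-Polyak well-posedness; Hadamard well-posedness; Baire category; network game; error bound

## 1 Introduction

Well-posedness asks that approximate solutions be close to exact ones and that solutions depend continuously on the data. The first requirement goes back to Tykhonov [1] and to Levitin and Polyak (for short, LP) [2], and the second to Hadamard. Li *et al.* [3] formulated both for the systems of generalized quasi-variational inclusion problems of Lin [4]. They allowed an arbitrary index set, used the supremum metric on the product, and characterized LP well-posedness through the sets of approximate solutions. Such characterizations leave open whether well-posed systems are the rule or the exception.

For finitely many indices, they are the rule. By Fort's theorem [5], an upper semicontinuous mapping from a complete metric space to the nonempty compact subsets of a metric space is generically continuous. Generic stability of Nash equilibria was proved by Wu and Jiang [6] for finite games, and by Yu [7] and Carbonell-Nicolau [8] for compact strategy sets. Approximate equilibria were treated in [9, 10], games with a nonatomic continuum of players in [11], and, very recently, generalized multi-criteria games in [12].

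Fort's argument is not available for infinitely many indices in the supremum metric. The solution set need not be compact, and upper semicontinuity in the Hausdorff sense can fail on a whole open set of data (Theorem 5.2). The product topology restores compactness, but it controls only finitely many coordinates at a time. Estimates for large network games, such as those of Parise and Ozdaglar [13] and Neuman and Tuschmann [14], assume a contraction condition that forces uniqueness. We know of no earlier generic well-posedness theorem for general infinite systems in the supremum metric.

In this paper we prove the following, under the standing assumptions of Section 2.

1. On every network, a generic system is LP and Hadamard well-posed, when the constraint mappings are part of the data (Theorem 3.1). For variational inequalities the constraint sets may be kept fixed, provided they come from a finite list (Theorem 3.2).
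2. In a game, a player's best reply cannot depend on his own strategy, so far fewer perturbations are available. Still, if the strategy sets have bounded dimension, a generic concave game is well-posed on every undirected network, whatever the degrees (Theorem 4.1).
3. Suppose the dimensions are bounded and each player influences boundedly many others. Then, on directed networks as well, a dense set of concave games satisfies a global Lipschitz error bound (Theorem 4.2). For identical players on lattices and tori with a given number of neighbors, the constant does not depend on the number of players (Corollary 4.1).
4. Generic well-posedness fails on some directed networks (Theorem 5.1). It also fails within the class of two-action games on a tree of maximum degree three (Theorem 5.2). Thus the theorem of Wu and Jiang does not extend to infinitely many players in this metric.

The closest earlier results come from dynamics. On a directed path, an approximate solution of $x_{n+1}=f(x_n)$ is a pseudo-orbit, and LP well-posedness becomes the shadowing property. Its genericity on manifolds is due to Pilyugin and Plamenevskaya [15] and Kościelniak *et al.* [16]; see also [17]. From that work we borrow the idea of modifying a mapping on small disjoint cells so that approximate solutions are recorded by discrete patterns. There each variable enters one later equation, while here the equations feed back into one another along an arbitrary network. Theorem 4.2 is in the spirit of Shub's density theorem [18], and Theorem 5.2 is in the spirit of the robust failure of shadowing found by Bonatti *et al.* [19].

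Section 2 sets up the problem. Section 3 treats general systems, Section 4 treats games, and Section 5 contains the two negative results.

## 2 Preliminaries

Let $I$ be a nonempty set. For $i\in I$, let $X_i$ and $Y_i$ be Euclidean spaces of positive finite dimension, with closed unit balls $B_i$ and $L_i$. Let $K_i\subset X_i$ be compact and convex with
$$\kappa B_i\subset K_i\subset B_i,$$
where $\kappa>0$ does not depend on $i$. Put $K=\prod_{i\in I}K_i$ and $\|x\|=\sup_{i}|x_i|$, and write $\|x\|_F$ for the supremum over $F\subset I$. On $K$, the distance $d(x,S)$ and the Hausdorff metric $\mathcal H$ refer to $\|\cdot\|$.

The word *continuous* refers to the product topology, in which $K$ is compact. A family of mappings is *equicontinuous* if its members are continuous and have a common nondecreasing modulus of continuity $\omega$ with respect to $\|\cdot\|$. Here we use the maximum metric on finite products and the Hausdorff metric for sets.

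A *network* is a family of sets $N(i)\subset I\setminus\{i\}$, possibly infinite. It is *undirected* if $j\in N(i)$ implies $i\in N(j)$. A *system* $p=(A_i,T_i,g_i)_{i\in I}$ on $N$ consists of equicontinuous families
$$A_i:K\to2^{K_i},\qquad T_i:K\to 2^{L_i},\qquad g_i:K\times L_i\times K_i\to\mathbb R$$
such that:

- (i) $A_i$ and $T_i$ have nonempty compact convex values;
- (ii) $g_i(x,y,\cdot)$ is concave and $g_i(x,y,x_i)=0$;
- (iii) $A_i,T_i,g_i$ depend on $x$ only through the $x_j$ with $j\in N(i)\cup\{i\}$.

With $G_i=(-\infty,-g_i]$, the associated *system of generalized quasi-variational inclusion problems* (SQVIP) asks for $x\in K$ and $y_i\in T_i(x)$ with
$$x_i\in A_i(x),\qquad 0\in G_i(x,y_i,z)\quad\text{for all }z\in A_i(x),\ i\in I .$$
The set $S(p)$ of such $x$ is the zero set of the residual
$$r_p(x)=\sup_{i\in I}\max\Big\{d(x_i,A_i(x)),\ \min_{y\in T_i(x)}\max_{z\in A_i(x)}g_i(x,y,z)\Big\}.$$
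The condition $r_p(x)\le\epsilon$ defines the approximate solutions of [3] with $e_i=1$.

Let $D(p,q)$ be the supremum, over all indices and arguments, of $\mathcal H(A_i^p,A_i^q)$, $\mathcal H(T_i^p,T_i^q)$ and $|g_i^p-g_i^q|$. Uniform limits preserve equicontinuity and (i)-(iii), so the systems on $N$ form a complete metric space $\mathcal P(N)$. If $\omega$ is a modulus for $p$, then
$$|r_p(x)-r_q(x)|\le D(p,q)+\omega(D(p,q)).\tag{1}$$

The following special cases form closed subspaces.

(I) Let $Y_i=X_i$ and $g_i(x,y,z)=\langle y,x_i-z\rangle$. This gives the space $\mathcal V(N)$ of systems of generalized quasi-variational inequalities. Those with single-valued $T_i$ form $\mathcal V_1(N)$. Those which also have $A_i\equiv K_i$ form the space $\mathcal V_0(N)$ of systems of variational inequalities.

(II) Let $T_i\equiv\{0\}$ and $g_i(x,y,z)=u_i(x,z)-u_i(x,x_i)$, where neither $A_i(x)$ nor the function $u_i(x,\cdot)$ depends on $x_i$. This gives the space $\mathcal G(N)$ of concave generalized games, and $S(p)$ is the set of Nash equilibria. We may normalize $u_i(x,0)=0$, so that the payoffs $u_i$ are equicontinuous and uniformly bounded. The games with $A_i\equiv K_i$ form $\mathcal G_0(N)$.

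Below, $\mathcal C$ denotes one of these six spaces.

**Definition 2.1** A system $p\in\mathcal C$ is said to be:

1. *LP well-posed by perturbations* if $d(x^n,S(p))\to0$ whenever $p^n\to p$ in $\mathcal C$ and $r_{p^n}(x^n)\to0$;
2. *Hadamard well-posed* if $\mathcal H(S(p^n),S(p))\to0$ whenever $p^n\to p$ in $\mathcal C$;
3. *well-posed* if it has both properties;
4. *Lipschitz well-posed* if there is a constant $C$ with
$$d(x,S(q))\le C\big(r_p(x)+D(p,q)\big)\quad\text{for all }x\in K,\ q\in\mathcal C.\tag{2}$$

**Remark 2.1** For finite $I$, the set $S(p)$ is compact, and property 1 is the generalized LP well-posedness by perturbations of [3]. For infinite $I$, compactness in the supremum metric cannot be expected generically. If $K_i=[-1,1]$ and $T_i(x)=-x_i$, then every point of $\{-1,1\}^I$ solves every nearby system in $\mathcal V_0(N)$.

**Remark 2.2** We perturb the data uniformly, whereas [3, Section 4] uses Painlevé-Kuratowski convergence of graphs. The latter is too weak even for one index. On $K=[0,1]$, let $A(x)=K$, $A^n(x)=[0,\min\{1,nx\}]$ and $G(x,y,z)=[z-x,1]$. The graphs of $A^n$ converge to that of $A$, and $0$ solves each perturbed problem, but the limit problem has solution set $\{1\}$. So Theorems 4.2 and 4.3 of [3] need a further hypothesis. We do not use them.

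We use the *Fan-Glicksberg theorem* [20]: a mapping with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space into itself, has a fixed point.

**Lemma 2.1** *Let $\varphi:K_i\to\mathbb R$ have modulus $\omega$, and let $\varphi+\frac s2|\cdot|^2$ be concave for some $s>0$. Let $a$ maximize $\varphi$ on a compact convex set $A\subset K_i$. If $z\in K_i$, $d(z,A)\le t$ and $\varphi(z)\ge\varphi(a)-t'$, then*
$$|z-a|\le t+\sqrt{2(t'+\omega(t))/s}.$$
*This applies with $t'=2t+\omega(t)$ to any maximizer $z$ of $\varphi'$ on a compact set $A'\subset K_i$, if $\sup|\varphi-\varphi'|\le t$ and $\mathcal H(A,A')\le t$.*

*Proof* The point $z'\in A$ nearest to $z$ satisfies $\frac s2|z'-a|^2\le\varphi(a)-\varphi(z')\le t'+\omega(t)$. For the last assertion, compare $z$ with a point of $A'$ within $t$ of $a$. □

In particular, nearest points depend on the convex set with a modulus independent of $i$. Define
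$$P_i^p(x,y)=\mathop{\rm argmax}_{z\in A_i(x)}\Big\{g_i(x,y,z)-\tfrac12|z-x_i|^2\Big\},\qquad R_i^p(x)=\min_{y\in T_i(x)}|x_i-P_i^p(x,y)|.$$

**Lemma 2.2** *Let $p\in\mathcal P(N)$.*

- (a) *The families $P_i^p$ and $R_i^p$ are equicontinuous, and $\sup_{i,x,y}|P_i^q-P_i^p|\to0$ as $q\to p$.*
- (b) *For each $\epsilon>0$ there is $\delta>0$ such that $r_p(x)\le\delta$ implies $\sup_iR_i^p(x)\le\epsilon$.*
- (c) *If $R_i^p(x)=0$ for all $i$, then $x\in S(p)$. Moreover, $S(p)\ne\emptyset$.*

*Proof* Parts (a) and (b) follow from Lemma 2.1, with $z=x_i$ in (b). Suppose that $x_i=P_i^p(x,y)$. Then $x_i\in A_i(x)$. For $z\in A_i(x)$ and $0<t\le1$,
$$t\,g_i(x,y,z)\le g_i(x,y,x_i+t(z-x_i))\le\tfrac12t^2|z-x_i|^2 ,$$
so $g_i(x,y,z)\le0$. Finally, let $y_i(x)$ be the point of $T_i(x)$ nearest to $0$. The continuous mapping $x\mapsto(P_i^p(x,y_i(x)))_i$ has a fixed point in $K$. □

For $\eta>0$, let $W_\eta$ be the set of $p\in\mathcal C$ for which there is $\delta>0$ such that, for all $x\in K$ and $q\in\mathcal C$,
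$$r_p(x)\le\delta,\quad D(p,q)\le\delta\quad\Longrightarrow\quad d(x,S(q))\le\eta.\tag{3}$$

**Lemma 2.3** *Each $W_\eta$ is open, and $\bigcap_nW_{1/n}$ is the set of well-posed systems. Hence this set is a dense $G_\delta$ if every $W_\eta$ is dense.*

*Proof* By (1), if (3) holds for $p$, then it holds with $\delta/2$ for all systems near $p$. Let $p$ belong to every $W_\eta$. Taking $q=p$ and using (1) gives LP well-posedness by perturbations. In particular, $\sup_{x\in S(p^n)}d(x,S(p))\to0$ when $p^n\to p$. Taking $x\in S(p)$ in (3) gives the other half of Hausdorff convergence. The converse follows from $d(x,S(q))\le d(x,S(p))+\mathcal H(S(p),S(q))$. The last assertion is Baire's theorem. □

**Lemma 2.4** *The systems that have the following properties for some $\mu>0$ are dense in $\mathcal C$. We call them* reduced.

- (a) *The $i$th data depend only on the coordinates in a finite set $F(i)$ with $i\in F(i)\subset N(i)\cup\{i\}$.*
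- (b) *$A_i(x)+2\mu B_i\subset K_i$, unless $\mathcal C$ is $\mathcal V_0(N)$ or $\mathcal G_0(N)$.*
- (c) *The $g_i$ (for games, the $u_i$) extend to $z\in K_i+2\mu B_i$ as an equicontinuous family, concave in $z$ and depending on the same coordinates. In case* (I), *also $T_i(x)+2\mu B_i\subset B_i$.*

*Proof* Let $0<s<1$. By continuity and compactness, we can choose $F(i)$ so that the $i$th data change by at most $s$ when the coordinates outside $F(i)$ are set to zero. Make this substitution, which preserves the modulus. Where (b) is required, replace $A_i$ by $(1-s)A_i$. In case (I), replace $T_i$ by $(1-s)T_i$. In the other cases, replace $g_i$ by
$$g_i(x,y,(1-s)z)-g_i(x,y,(1-s)x_i).$$
Since $(1-s)K_i+s\kappa B_i\subset K_i$, the new system is reduced with $2\mu=s\kappa$. It lies in $\mathcal C$ and tends to $p$ as $s\to0$. □

Throughout, $\theta(t)=\max\{0,\min\{1,2-t\}\}$. We shall form sums
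$$\sum_v\theta(\|x-v\|_F/a)\,\psi_v(x),$$
where $F$ is finite, $a>0$ is fixed, and the $\psi_v$ depend only on the coordinates in $F$. Suppose the $\psi_v$ have a common bound and a common modulus, and the supports of the terms are separated by a fixed positive distance. Then such sums form an equicontinuous family, however many terms they have.

## 3 The generic well-posedness for (SQVIP)

We first show that every small displacement of $P^p$ is produced by a nearby system.

**Proposition 3.1** *Let $\mathcal C$ be $\mathcal P(N)$, $\mathcal V(N)$ or $\mathcal V_1(N)$, and let $p\in\mathcal C$ be reduced, with modulus $\omega$ for the extended data. Let $h_i:K\to X_i$ be an equicontinuous family, where $h_i$ depends only on the coordinates in $F(i)$ and $|h_i|\le t\le\mu$. Then there are $p'\in\mathcal C$ and $\nu\in\{0,1\}$ such that $D(p,p')\le2t+2\omega(t)$, $T_i'=T_i-\nu h_i$ and*
$$P_i^{p'}(x,y-\nu h_i(x))=P_i^p(x,y)+h_i(x)\quad\text{for all }y\in T_i(x).\tag{4}$$

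*Proof* Write $h=h_i(x)$. Put $A_i'(x)=A_i(x)+h$ and
$$g_i'(x,y,z)=g_i(x,y,z-h)-g_i(x,y,x_i-h)+\langle h,z-x_i\rangle .$$
Then $g_i'(x,y,z)-\frac12|z-x_i|^2$ and $g_i(x,y,z-h)-\frac12|z-h-x_i|^2$ differ by a term independent of $z$. This proves the assertion for $\mathcal P(N)$, with $\nu=0$. In case (I), the formula gives $g_i'=\langle y-h,x_i-z\rangle$. There we keep $g_i$ and translate $T_i$ by $-h_i$ instead, so $\nu=1$. □

**Theorem 3.1** *For every index set $I$ and every network $N$, the well-posed systems form a dense $G_\delta$ subset of each of the spaces $\mathcal P(N)$, $\mathcal V(N)$ and $\mathcal V_1(N)$.*

*Proof* Fix $\eta>0$, a reduced system $p$ and $0<\epsilon\le\mu/2$. By Lemmas 2.3 and 2.4, it suffices to construct $p'\in W_\eta$ with $D(p,p')\to0$ as $\epsilon\to0$. Let $\omega$ be a common modulus for the $T_i$, $P_i^p$ and $R_i^p$. Choose $\alpha>0$ with
$$2\alpha\le\eta,\qquad\omega(\alpha)\le\epsilon/2,\qquad\omega(\alpha+\omega(\alpha))\le\epsilon .$$

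Let $V_j$ be a maximal subset of $K_j$ whose points are at least $\alpha$ apart. Call a pattern $v\in\prod_{j\in F(i)}V_j$ *good for $i$* if $R_i^p(v)\le\epsilon$. For a good pattern, fix a point of $T_i(v)$ attaining the minimum in $R_i^p(v)$, and let $y_{i,v}(x)$ be the point of $T_i(x)$ nearest to it. Define
$$h_i(x)=\sum_{v\text{ good for }i}\theta\big(8\|x-v\|_{F(i)}/\alpha\big)\,\big(v_i-P_i^p(x,y_{i,v}(x))\big).$$
The supports of the terms have radius $\alpha/4$ and are at least $\alpha/2$ apart, so the $h_i$ are equicontinuous. The choice of $\alpha$ gives $|h_i|\le2\epsilon$. Let $p'$ be the system of Proposition 3.1.

We first round an approximate solution of $p'$. If $\delta$ is small and $r_{p'}(x)\le\delta$, then Lemma 2.2(b) and (4) give $y_i\in T_i(x)$ with
$$|x_i-P_i^p(x,y_i)-h_i(x)|\le\epsilon/2\quad\text{for all }i.$$
Let $v_j$ be a point of $V_j$ nearest to $x_j$, so that $\|x-v\|\le\alpha$. We claim that the restriction of $v$ to $F(i)$ is good for every $i$. If $h_i(x)\neq0$, then $x$ is within $\alpha/4$ of a good pattern on $F(i)$, and this pattern must be the restriction of $v$. If $h_i(x)=0$, then $R_i^p(x)\le\epsilon/2$, so $R_i^p(v)\le\epsilon$. This proves the claim.

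Now let $Q=\{x'\in K:\|x'-v\|\le\alpha/8\}$ and $y_i'=y_{i,v}-\nu h_i$. The mapping $y_i'$ is a continuous selection of $T_i'$. By the claim and (4),
$$P_i^{p'}(x',y_i'(x'))=v_i\quad\text{for all }x'\in Q,\ i\in I.\tag{5}$$
Suppose that $D(p',q)\le\delta$, and let $y_i^q(x')$ be the point of $T_i^q(x')$ nearest to $y_i'(x')$. By (5) and Lemma 2.2(a), the continuous mapping $x'\mapsto(P_i^q(x',y_i^q(x')))_i$ sends $Q$ into itself once $\delta$ is small. The required bound on $\delta$ depends only on $p'$ and $\alpha$. A fixed point of this mapping belongs to $S(q)$ and lies within $\alpha+\alpha/8\le\eta$ of $x$. Thus $p'\in W_\eta$. □

In the next theorem only the operators are perturbed. The nets must then be adapted to the boundary of $K_i$.

**Theorem 3.2** *Suppose that only finitely many different sets occur among the $K_i$. Then, for every network $N$, the well-posed systems form a dense $G_\delta$ subset of $\mathcal V_0(N)$.*

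*Proof* Fix $\eta>0$, a reduced $p$ with modulus $\omega$, and $0<\epsilon\le\mu/5$. Choose $0<\alpha\le\min\{\epsilon,\eta/2\}$ with $\omega(\alpha)\le\epsilon$. The normal cone mapping $\mathcal N_i$ of $K_i$ has closed graph. Hence each $v\in K_i$ has a radius $\rho_v\in(0,\alpha]$ with
$$\mathcal N_i(z)\cap B_i\subset\mathcal N_i(v)+\epsilon B_i\quad\text{for }z\in K_i,\ |z-v|\le2\rho_v.\tag{6}$$
Take a finite set $V_i\subset K_i$ such that the balls of radius $\rho_v$ about $v\in V_i$ cover $K_i$, making the same choices for equal sets $K_i$. Then there is $\lambda>0$ such that all these radii are at least $\lambda$ and the points of each $V_i$ are at least $3\lambda$ apart.

Call $v\in\prod_{j\in F(i)}V_j$ good for $i$ if $|T_i(v)+n_{i,v}|\le3\epsilon$ for some $n_{i,v}\in\mathcal N_i(v_i)$, which we fix. Define $p'$ by
$$T_i'(x)=T_i(x)+\sum_{v\text{ good for }i}\theta\big(2\|x-v\|_{F(i)}/\lambda\big)\big(x_i-v_i-n_{i,v}-T_i(x)\big).$$
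Then $|T_i'-T_i|\le5\epsilon$ and $p'\in\mathcal V_0(N)$.

In this class, $P_i(x,y)$ is the projection of $x_i-y$ onto $K_i$. If $r_{p'}(x)$ is small, Lemma 2.2(b) shows that $z_i=P_i(x,T_i'(x))$ is within $\lambda$ of $x_i$ for all $i$. Choose $v_j\in V_j$ with $|x_j-v_j|\le\rho_{v_j}$, taking the point within $\lambda$ of $x_j$ whenever there is one. If $T_i'(x)\ne T_i(x)$, then $v$ is good for $i$ by construction. Otherwise, $n=x_i-T_i(x)-z_i$ belongs to $\mathcal N_i(z_i)\cap B_i$ and satisfies $|T_i(v)+n|\le2\epsilon$. So $v$ is good for $i$ by (6).

Therefore, for $\|x'-v\|\le\lambda/2$, the point $P_i(x',T_i'(x'))$ is the projection of $v_i+n_{i,v}$, which is $v_i$. This is (5), and the last step of the proof of Theorem 3.1 gives $p'\in W_\eta$. □

**Remark 3.1** The network may be a disjoint union of finite networks of unbounded size. For a generic family of finite systems, the theorems then give, for each $\eta$, one tolerance $\delta$ that serves all members of the family.

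## 4 The generic and Lipschitz well-posedness for games

In this section $X_i=\mathbb R^{d_i}$ with $d_i\le\bar d<\infty$, and $\mathcal C$ is $\mathcal G(N)$ or $\mathcal G_0(N)$. The displacement $h_i$ of Section 3 depends on $x_i$, so it does not preserve these classes. We work with best replies instead.

A *rule* is an equicontinuous family $f_i:K\to K_i$ in which $f_i$ depends on finitely many $x_j$ with $j\in N(i)$. A *$t$-perturbation* of $f$ is a family $\Phi_i:K\to2^{K_i}$ with closed graphs and nonempty convex values such that $|z-f_i(x)|\le t$ for all $z\in\Phi_i(x)$. The best reply mappings of a game $q$ have closed graphs and nonempty convex values, and their fixed points form $S(q)$.

**Proposition 4.1** *Let $p\in\mathcal C$ and $\rho>0$. There are a rule $b$ and constants $\mu,C>0$, with $b_i(x)+\mu B_i\subset K_i$, that have the following property. For every rule $f$ with $\sup|f_i-b_i|\le\mu$, there is $p'\in\mathcal C$ such that $D(p,p')\le\rho$ and*

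- (a) *$\|x-f(x)\|\le Cr_{p'}(x)$ for all $x\in K$;*
- (b) *the best replies of every $q\in\mathcal C$ form a $CD(p',q)$-perturbation of $f$.*

*Proof* After an arbitrarily small change, $p$ is reduced with some constant $\mu_0$. Subtracting a small multiple of $|z|^2$, we may also assume that the $u_i(x,\cdot)$ are uniformly strongly concave. They are concave and uniformly bounded on $K_i+2\mu_0B_i$, so they have a common Lipschitz constant $\Lambda$ on $K_i+\mu_0B_i$. By Lemma 2.1, the best replies $a_i(x)$ form a rule. Let $s>0$ be small.

For $\mathcal G(N)$, take $b=a$ and $\mu=\min\{s,\mu_0\}$. With $h=f-b$, put
$$A_i'=A_i+h_i,\qquad u_i'(x,z)=u_i(x,z-h_i(x))-s|z-f_i(x)|.$$
For $\mathcal G_0(N)$, take $b=(1-s)a$ and $\mu=s\kappa$, and put
$$u_i'(x,z)=\min\{u_i(x,z),u_i(x,f_i(x))\}-s|z-f_i(x)|.$$
In both cases $p'\in\mathcal C$ and $|u_i'-u_i|\le2s(\Lambda+1)$, so $p'$ is as close to $p$ as required when $s$ is small. Moreover, $f_i(x)\in A_i'(x)$, and $u_i'(x,z)\le u_i'(x,f_i(x))-s|z-f_i(x)|$ on $A_i'(x)$. Put $\Lambda'=\Lambda+2s$. Projecting an arbitrary $z\in K_i$ onto $A_i'(x)$ gives
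$$s|z-f_i(x)|\le u_i'(x,f_i(x))-u_i'(x,z)+\Lambda'd(z,A_i'(x)).\tag{7}$$
Taking $z=x_i$ proves (a) with $C=(1+2\Lambda')/s$.

Let $z$ be a best reply to $x$ in $q$, and put $t=D(p',q)$. Choose $z'\in A_i^q(x)$ within $t$ of $f_i(x)$. Comparing $g_i'$ and $g_i^q$ at the profile obtained from $x$ by replacing $x_i$ with $z$, we get $u_i'(x,z')-u_i'(x,z)\le t$. So the right side of (7) is at most $(1+2\Lambda')t$, which proves (b). □

It remains to approximate $b$ by rules with stable fixed points. *Until the end of the proof of Proposition 4.3, each $X_i$ carries the maximum norm.* Since $d_i\le\bar d$, this changes only constants. After dividing $\mu$ by $\sqrt{\bar d}$, every point within $\mu$ of $b_i(x)$ still lies in $K_i$. Extend $b$ to $\prod_jX_j$ by composing it with the Euclidean projections onto the $K_j$. Let $\omega$ be its modulus, and let $F(i)\subset N(i)$ now denote a finite set of coordinates that determines $b_i$. We write $[\,\cdot\,]_\alpha$ for coordinatewise rounding to the nearest multiple of $\alpha$, with ties rounded up.

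In the first construction, players are paired, and each stores his partner's rounded strategy in the fine digits of his own.

**Proposition 4.2** *Let $N$ be undirected and $\eta>0$. There are a rule $f$ with $\sup|f_i-b_i|\le\mu$ and a number $\gamma>0$ with the following property. If $x\in K$ and $\|x-f(x)\|\le\gamma$, then every $\gamma$-perturbation of $f$ has a fixed point within $\eta$ of $x$.*

*Proof* By Zorn's lemma, the network has a maximal matching. Let $I_1$ be the set of matched players, let $\sigma(i)$ be the partner of $i\in I_1$, and put $I_0=I\setminus I_1$. By maximality, $N(k)\subset I_1$ for $k\in I_0$. We may assume that $\sigma(i)\in F(i)$. Put $\epsilon=\mu/4$, and choose $\beta>0$ and then $\alpha>0$ with
$$\beta\le\min\{\eta,\epsilon/2\},\qquad\omega(\beta)\le\epsilon/2,\qquad\alpha\le\beta/8,\qquad\omega(\alpha)\le\beta/8 .$$

*Step 1: the rule.* For $i\in I_1$, let $V_i=\alpha\mathbb Z^{d_i}\cap[-2,2]^{d_i}$. Number the points $v$ of each $V_i$ by distinct integers $n(v)\in\{1,\dots,n_0\}$, with $n_0$ independent of $i$. Put $\gamma=\alpha/(60n_0)$ and define the *codes*
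$$\varphi_i(v,v')=v+5\gamma\,n(v')\,(1,0,\dots,0),\qquad v\in V_i,\ v'\in V_{\sigma(i)}.$$
Let $C_i$ be the set of these codes. They are at least $5\gamma$ apart, and each code $c=\varphi_i(v,v')$ is within $\alpha/12$ of its *base* $\bar c=v$. For $k\in I_0$, put $C_k=\beta\mathbb Z^{d_k}$ and $\bar c=c$.

For $k\in I_0$, let $w_k(x)=[b_k([x]_\alpha)]_\beta$ and
$$f_k(x)=b_k(x)+\theta\big(6\|x-[x]_\alpha\|_{F(k)}/\alpha\big)\big(w_k(x)-b_k(x)\big).$$
Since $|w_k(x)-b_k(x)|\le5\beta/8$, the point $f_k(x)$ is within $5\beta/8$ of both $w_k(x)$ and $b_k(x)$.

Now let $i\in I_1$ and $c\in\prod_{l\in F(i)}C_l$. The $\sigma(i)$th component of $c$ equals $\varphi_{\sigma(i)}(v',v)$ for unique $v'\in V_{\sigma(i)}$ and $v\in V_i$. Call the pattern $c$ *good* if $|v-b_i(\bar c)|\le\epsilon$, and define its *target* to be $t_i(c)=\varphi_i(v,v')$. Put
$$f_i(x)=b_i(x)+\sum_{c\text{ good}}\theta\big(\|x-c\|_{F(i)}/\gamma\big)\big(t_i(c)-b_i(x)\big).$$
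Then $|f_i-b_i|\le\alpha/12+\epsilon+\omega(\alpha)\le2\epsilon$. In both formulas the modifications have supports at least $\gamma$ apart, so $f$ is a rule.

*Step 2: rounding.* Let $x\in K$ with $\|x-f(x)\|\le\gamma$. Put $v_i=[x_i]_\alpha$ for $i\in I_1$ and $v_k=w_k(x)$ for $k\in I_0$. Then $\|x-v\|\le3\beta/4$. We claim that
$$|v_i-b_i(v)|\le\epsilon\quad\text{for all }i\in I_1.\tag{8}$$

Let $Q_i$ be the convex hull of the points of $\alpha\mathbb Z^{d_i}$ within $\epsilon$ of $b_i(v)$. It is a box with corners in $\alpha\mathbb Z^{d_i}$, and it contains the ball of radius $\epsilon-\alpha$ about $b_i(v)$. Hence $b_i(x)\in Q_i$. If $x$ is not within $2\gamma$ of a good pattern on $F(i)$, then $f_i(x)=b_i(x)\in Q_i$.

Suppose instead that $x$ is within $2\gamma$ of a good pattern $c$. Then $\bar c=v$ on $F(i)$. Indeed, for $l\in F(i)\cap I_1$ we have $|x_l-\bar c_l|<\alpha/2$. For $l\in F(i)\cap I_0$, the points $c_l$ and $v_l$ of $\beta\mathbb Z^{d_l}$ are at distance at most $2\gamma+3\beta/4<\beta$. Since $c$ is good, the base of $t_i(c)$ therefore lies in $Q_i$. By convexity, $f_i(x)$ is within $\alpha/12$ of $Q_i$.

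In both cases $d(x_i,Q_i)\le\alpha/12+\gamma<\alpha/2$. Thus $x_i$ rounds to a point of $Q_i$, which proves (8).

*Step 3: the fixed point.* Put $x_i^*=\varphi_i(v_i,v_{\sigma(i)})$ for $i\in I_1$ and $x_k^*=v_k$ for $k\in I_0$. Let $Q=\{x':\|x'-x^*\|\le\gamma\}$. Every point of $Q$ is within $\beta$ of $x$, and so within $\beta+\gamma+2\epsilon\le\mu$ of $b(x)$. Hence $Q\subset K$.

For $i\in I_1$, (8) says that the restriction of $x^*$ to $F(i)$ is good, and its target is $x_i^*$. So $f_i=x_i^*$ on $Q$. For $k\in I_0$ and $x'\in Q$, we have $\|x'-v\|_{F(k)}\le\alpha/6$, so $f_k(x')=w_k(x)=x_k^*$. Every $\gamma$-perturbation of $f$ therefore maps $Q$ into itself, and the Fan-Glicksberg theorem gives a fixed point in $Q$. □

The second construction needs an interpolation whose value can be both raised and lowered at a linear rate whenever it is not an integer. On each small cube it is a Lovász extension [21].

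**Lemma 4.1** *Let $F$ be finite, and let $\Gamma:\mathbb Z^F\to\mathbb Z$ satisfy $|\Gamma|\le L$. For $\xi\in\mathbb R^F$, put*
$$E(\xi)=2\int_{1/2}^1\max\{\Gamma(n):\|n-\xi\|<s\}\,ds .$$
*Then $E$ is $4L$-Lipschitz. For each $\xi$ there are points $\xi^-,\xi^+$ in the smallest closed face of the unit cubical grid containing $\xi$ such that:*

- *$\|\xi^\pm-\xi\|\le1/2$;*
- *$E$ is affine on each segment $[\xi,\xi^\pm]$;*
- *$E(\xi^\pm)\in\mathbb Z$ and $E(\xi^-)\le E(\xi)\le E(\xi^+)$.*

*Proof* The integrand at $(\xi',s)$ is at most the integrand at $(\xi,s+\|\xi-\xi'\|)$. This gives the Lipschitz bound.

After an integer translation and reflections, we may assume that $\xi\in[0,\frac12]^F$. For $J\subset F$, let $M(J)$ be the maximum of $\Gamma$ over the $0$-$1$ vectors supported in $J$. For all $\zeta\in[0,\frac12]^F$,
$$E(\zeta)=2\int_0^{1/2}M(\{j:\zeta_j>t\})\,dt .$$
This is affine on each simplex $\frac12\ge\zeta_{j_1}\ge\zeta_{j_2}\ge\dots\ge0$. Take $\xi^-=0$, and let $\xi^+$ equal $\frac12$ on the support $J$ of $\xi$ and $0$ elsewhere. The three points lie in one such simplex, and $E(\xi^-)=M(\emptyset)\le E(\xi)\le M(J)=E(\xi^+)$. □

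**Proposition 4.3** *Suppose that each $j\in I$ belongs to at most $\Delta$ of the sets $N(i)$, where $1\le\Delta<\infty$. There are a rule $f$ with $\sup|f_i-b_i|\le\mu$ and a number $\delta>0$ with the following property. If $x\in K$ and $e:=\|x-f(x)\|+t\le\delta$, then every $t$-perturbation $\Phi$ of $f$ has a fixed point within $e$ of $x$.*

*Proof* Split all variables and equations into scalar components, indexed by a set $I'$. The component $b_a$ depends on a finite set $F(a)\subset I'$, and each $j\in I'$ lies in at most $m=\bar d\Delta$ of these sets. For $j\in F(a)$, choose labels $\ell(a,j)\in\{1,\dots,m\}$ that are distinct for distinct $a$ when $j$ is fixed.

*Step 1: the rule.* Put $\tau=1/(8m+8)$ and $Z_\ell=\mathbb Z+[8\ell\tau,(8\ell+1)\tau]$. The sets $Z_1,\dots,Z_m,\mathbb Z$ are at least $7\tau$ apart. Let $\chi_\ell$ be the continuous staircase that fixes the integers, has slope $1/\tau$ on $Z_\ell$, and is locally constant elsewhere.

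Choose $\alpha>0$ with $2\alpha+\omega(2\alpha)\le\mu$. Let $\Gamma_a(n)$ be an integer nearest to $b_a(\alpha n)/\alpha$, and let $E_a$ be given by Lemma 4.1. Put
$$f_a(x)=\alpha E_a\Big(\big(\chi_{\ell(a,j)}(x_j/\alpha)\big)_{j\in F(a)}\Big),\qquad\delta=\tau\alpha .$$
The $f_a$ have a common Lipschitz constant, and $|f_a-b_a|\le\alpha/2+\omega(2\alpha)$. If $e\le\delta$, every point within $e$ of $x$ is within $\mu$ of $b(x)$ and so lies in $K$. From now on we measure lengths in units of $\alpha$. Thus $\alpha=1$ and $e\le\tau$.

*Step 2: active indices.* Say that $a$ *owns* $j$ if $j\in F(a)$ and $d(x_j,Z_{\ell(a,j)})\le\tau$. Because the $Z_\ell$ are separated, each $j$ has at most one owner. Call an index *active* if it has an owner and *passive* otherwise. Put $\xi^a=(\chi_{\ell(a,j)}(x_j))_{j\in F(a)}$. If $a$ does not own $j\in F(a)$, then $\xi_j^a$ is an integer and does not change when $x_j$ moves by at most $\tau$.

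Let $a$ be active. Then $d(x_a,\mathbb Z)\ge6\tau$, so $E_a(\xi^a)=f_a(x)$ is at distance at least $5\tau$ from $\mathbb Z$. Following the two segments of Lemma 4.1, we obtain a continuous path $\xi^a(s)$, $|s|\le5\tau$, in the smallest face containing $\xi^a$, with
$$E_a(\xi^a(s))=f_a(x)+s,\qquad\|\xi^a(s)-\xi^a\|\le|s|/(10\tau).$$
Only noninteger coordinates move along this path. For such a coordinate, $x_j$ lies in the interior of an interval of $Z_{\ell(a,j)}$, so $a$ owns $j$. Moving $x_j$ by $\tau(\xi_j^a(s)-\xi_j^a)$ keeps it in that interval and changes $\chi_{\ell(a,j)}(x_j)$ to $\xi^a_j(s)$.

*Step 3: the fixed point.* Let $Q$ be the set of $\lambda\in\mathbb R^{I'}$ with $|\lambda_a|\le2e$ for active $a$ and $|\lambda_a|\le e$ for passive $a$. For $\lambda\in Q$, define
$$\hat x_j(\lambda)=\begin{cases}x_j+\lambda_j,&j\text{ is passive},\\ x_j+\tau\big(\xi_j^a(\lambda_a)-\xi_j^a\big),&j\text{ has an active owner }a,\\ x_j,&j\text{ has a passive owner}.\end{cases}$$
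This mapping is continuous and satisfies $\|\hat x(\lambda)-x\|\le e$. Active coordinates move by at most $e/5$. By Step 2,
$$f_a(\hat x(\lambda))=\begin{cases}f_a(x)+\lambda_a,&a\text{ active},\\ f_a(x),&a\text{ passive}.\end{cases}\tag{9}$$

Let $\Psi(\lambda)$ consist of the vectors $\lambda'$ given, for some $z\in\Phi(\hat x(\lambda))$, by
$$\lambda_a'=\lambda_a+\hat x_a(\lambda)-z_a\quad(a\text{ active}),\qquad\lambda_a'=z_a-x_a\quad(a\text{ passive}).$$
For passive $a$, (9) gives $|\lambda_a'|\le e$. For active $a$, it gives
$$|\lambda_a'|\le|\hat x_a(\lambda)-x_a|+|x_a-f_a(x)|+|f_a(\hat x(\lambda))-z_a|\le e/5+e.$$
So $\Psi$ maps $Q$ into itself. It has closed graph and nonempty convex values, and hence a fixed point $\lambda$. At this point $z=\hat x(\lambda)$, so $\hat x(\lambda)$ is a fixed point of $\Phi$ within $e$ of $x$. □

**Theorem 4.1** *Let $\sup_i\dim X_i<\infty$, and let $N$ be any undirected network. Then the well-posed games form a dense $G_\delta$ subset of each of $\mathcal G(N)$ and $\mathcal G_0(N)$.*

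*Proof* Given $p$ and $\rho,\eta>0$, take $b$ from Proposition 4.1. Take $f$ and $\gamma$ from Proposition 4.2, applied with $\eta/\sqrt{\bar d}$. The corresponding game $p'$ is within $\rho$ of $p$ and satisfies (3) with $\delta=\gamma/C$. Now apply Lemma 2.3. □

**Theorem 4.2** *Let $\sup_i\dim X_i<\infty$, and let $N$ be any network with $\sup_j\#\{i:j\in N(i)\}<\infty$. Then, in each of $\mathcal G(N)$ and $\mathcal G_0(N)$, the Lipschitz well-posed games are dense and the well-posed games form a dense $G_\delta$ set.*

*Proof* Take $f$ and $\delta$ from Proposition 4.3 and the corresponding $p'$ from Proposition 4.1. Put $e'=C(r_{p'}(x)+D(p',q))$. If $e'\le\delta$, then $d(x,S(q))\le\sqrt{\bar d}\,e'$. Otherwise $d(x,S(q))\le2\le2e'/\delta$, since $S(q)\neq\emptyset$. This proves (2) for $p'$. Every Lipschitz well-posed game lies in all the sets $W_\eta$, so Lemma 2.3 gives the second assertion. □

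The last construction also preserves symmetry between the players. Fix $k\ge1$ and a common strategy set $K_0$. Let $\mathcal U$ be the space of continuous functions $u:K_0^k\times K_0\to\mathbb R$ that are concave in the last variable, with the uniform metric. A *wiring* is a set $I$ with injective mappings $\sigma_1,\dots,\sigma_k:I\to I$ such that $i,\sigma_1(i),\dots,\sigma_k(i)$ are distinct for each $i$. For $k=2n$, examples are $\mathbb Z^n$ and all the tori $(\mathbb Z/m\mathbb Z)^n$ with $m\ge3$. On a wiring, $u$ defines the game $p_u\in\mathcal G_0(N)$ with $N(i)=\{\sigma_1(i),\dots,\sigma_k(i)\}$ and payoffs $u(x_{\sigma_1(i)},\dots,x_{\sigma_k(i)},z)$.

**Corollary 4.1** *For $u$ in a dense subset of $\mathcal U$, the games $p_u$ satisfy* (2) *with one constant $C$ for all wirings. For $u$ in a dense $G_\delta$ subset and each $\eta>0$, they satisfy* (3) *with one $\delta$ for all wirings.*

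*Proof* In Proposition 4.3, let $a$ be the $c$th component of player $i$, and let $j$ be a component of player $\sigma_l(i)$. Label $(a,j)$ by $(l,c)$. Since $\sigma_l$ is injective, the labels are distinct for distinct $a$ when $j$ is fixed. With these labels, and with no neighbor discarded in Lemma 2.4, the constructions in Propositions 4.1 and 4.3 are the same for all players. Neither they nor their constants involve the wiring. This proves the first assertion.

For fixed $\eta$, the set of $u$ admitting a common $\delta$ is therefore dense. It is open by (1), because $D(p_u,p_{u'})\le2\sup|u-u'|$. Baire's theorem gives the second assertion. □

## 5 Open sets of ill-posed games

In this section $K_i=[-1,1]$. We first show that, for games, some hypothesis on the network is necessary. Let $I=\{0,-1,-2,\dots\}\cup\{(k,n):k,n\ge1\}$, with
$$N(-n)=\{-n-1\}\quad(n\ge0),\qquad N((k,1))=\{0\},\qquad N((k,n+1))=\{(k,n)\}.$$
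Each player observes one other player, and only player $0$ influences more than one.

**Theorem 5.1** *On this network, each of $\mathcal G(N)$ and $\mathcal G_0(N)$ contains a nonempty open set in which no game is well-posed.*

*Proof* Let $p_0\in\mathcal G_0(N)$ have payoffs $-(z-\cos4\pi x_j)^2$, where $N(i)=\{j\}$. By Lemma 2.1, $p_0$ has an open neighborhood $O$ in which all best replies are within $1/2$ of $\cos4\pi x_j$. Suppose that some $p\in O$ satisfies (3) with $\eta=1/10$ and some $\delta>0$.

Subtract a small multiple of $z^2$ from all payoffs of $p$. This gives $q\in O$ with $D(p,q)\le\delta$ and $|r_p-r_q|\le\delta/2$, whose best replies form an equicontinuous family of functions $f_i:[-1,1]\to[-1,1]$. Put $J=[-\frac12,\frac12]$ and $J_\pm=\pm[\frac14,\frac12]$. By the intermediate value theorem,
$$f_i(J_+)\supset J,\qquad f_i(J_-)\supset J.\tag{10}$$

By equicontinuity, there is $\gamma>0$ such that a player who plays $f_i(t')$ against $t$, with $|t-t'|\le\gamma$, contributes at most $\delta/2$ to $r_q$. Choose $m$ with $1/(2^m-1)\le\gamma$. Put $F_{k,n}=f_{(k,n)}\circ\dots\circ f_{(k,1)}$. By the Arzelà-Ascoli theorem, there are $k\ne l$ with
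$$\sup|F_{k,n}-F_{l,n}|\le1/10\quad\text{for all }n\le m.\tag{11}$$

By (10), for every word $w\in\{+,-\}^m$ there is $t\in J$ with $F_{l,n}(t)\in J_{w_n}$ for all $n\le m$. Two of these $2^m$ points, $t$ and $t'$, are within $\gamma$ of each other. Their words differ, so $|F_{l,n_*}(t)-F_{l,n_*}(t')|\ge1/2$ for some $n_*\le m$.

Put $x_0=t$, and use (10) to choose $x_{-1},x_{-2},\ldots\in J$ with $x_{-n}=f_{-n}(x_{-n-1})$. Put $x_{(l,n)}=F_{l,n}(t')$ and $x_{(j,n)}=F_{j,n}(t)$ for $j\ne l$. Every player other than $(l,1)$ plays a best reply in $q$, so $r_p(x)\le\delta$.

The coordinates $(k,n_*)$ and $(l,n_*)$ of $x$ differ by at least $2/5$. By (11), they differ by at most $1/10$ at every equilibrium of $q$. Hence $d(x,S(q))\ge3/20$, contrary to (3). So $O$ is disjoint from $W_{1/10}$. □

We finally turn to games with finitely many actions. Consider the undirected tree formed by the path $m_0,a_0,m_1,a_1,\dots$, with a path $m_n,s_n,s_n'$ attached at $m_n$ for each $n\ge1$. Its maximum degree is three.

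Give each player the actions $\pm1$ and identify a mixed strategy with its mean. Up to a term that player $i$ cannot affect, his expected payoff is $z\phi_i(x)$, where $\phi_i$ is affine in each neighbor's strategy. The games of this form with uniformly bounded $\phi_i$ make up a closed subspace $\mathcal F\subset\mathcal G_0(N)$.

**Theorem 5.2** *There is a nonempty open subset of $\mathcal F$ in which every game $p$ has the following property. There are games $q\in\mathcal F$ arbitrarily close to $p$ such that each of $p$ and $q$ has an equilibrium at distance at least $1/2$ from all equilibria of the other. In particular, $p$ is neither LP nor Hadamard well-posed, even with perturbations restricted to $\mathcal F$.*

*Proof* Write $x_n,w_n,\sigma_n,\sigma_n'$ for the strategies of $a_n,m_n,s_n,s_n'$. Define
$$\phi_{a_n}=w_n,\quad\phi_{m_0}=-x_0,\quad\phi_{m_n}=\tfrac32x_{n-1}-\tfrac14\sigma_n-x_n\ \ (n\ge1),\quad\phi_{s_n}=\sigma_n',\quad\phi_{s_n'}=\sigma_n .$$
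Let $p\in\mathcal F$ be given by $\phi_i+e_i$ with $\sup_{i,x}|e_i|<1/12$. These games form an open ball in $\mathcal F$. Each $e_i$ is affine in each variable on $[-1,1]$, so its slope in each variable is at most $1/12$ in absolute value.

For $\delta\in[0,\frac14]$, let $p^\delta$ be obtained from $p$ by adding $\delta$ to $\phi_{m_0}$. It suffices to find an equilibrium of $p^\delta$ at distance at least $1/2$ from $S(p^{\delta'})$ for every $\delta'\ne\delta$.

In $p^\delta$, the players $m_n$ are all indifferent exactly when
$$x_0=\delta+e_{m_0}(x_0),\qquad x_n=\tfrac32x_{n-1}-\tfrac14\sigma_n+e_{m_n}(x_{n-1},x_n,\sigma_n)\quad(n\ge1).\tag{12}$$
The first equation has a solution in $[-\frac13,\frac13]$. Given $x_{n-1}$ in this interval, put $\sigma_n=\sigma_n'=1$ if $x_{n-1}\ge0$, and $\sigma_n=\sigma_n'=-1$ otherwise. Then $|\frac32x_{n-1}-\frac14\sigma_n|\le\frac14$, so the next equation also has a solution $x_n\in[-\frac13,\frac13]$.

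By the Fan-Glicksberg theorem, there are $w_n\in[-\frac1{12},\frac1{12}]$ with $w_n=-e_{a_n}(w_n,w_{n+1})$ for all $n$. Now all $a_n$ and $m_n$ are indifferent, and all $s_n$ and $s_n'$ play strict best replies. We have constructed an equilibrium of $p^\delta$.

Suppose that $(\tilde x,\tilde w,\tilde\sigma,\tilde\sigma')$ is an equilibrium of $p^{\delta'}$ at distance less than $1/2$ from it. Then $\sigma_n\tilde\sigma_n'>1/2$, which forces $\tilde\sigma_n=\sigma_n$. Also $|\tilde w_n|<1$, so every $m_n$ is indifferent. Thus $\tilde x$ satisfies (12) with the same $\sigma_n$ and with $\delta'$ in place of $\delta$. Since $\delta'\neq\delta$, we have $\tilde x_0\ne x_0$. Subtracting the equations gives
$$\tfrac{13}{12}|\tilde x_n-x_n|\ge\tfrac{17}{12}|\tilde x_{n-1}-x_{n-1}|\quad\text{for all }n\ge1 .$$
Hence $|\tilde x_n-x_n|\to\infty$, which is impossible. □

**Remark 5.1** The tree of Theorem 5.2 satisfies the hypotheses of Theorems 4.1 and 4.2. Each of these ill-posed games is therefore a limit of Lipschitz well-posed concave games, although it is not a limit of well-posed two-action games. We have not characterized the directed networks on which a generic concave game is well-posed.
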